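# Universal consistency in nonparametric regression: an exact condition on a design of known distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when every square-integrable regression function can be estimated consistently in $L^2(\mu)$ from a design sequence whose joint distribution is known but otherwise arbitrary. The errors are conditionally centered and uncorrelated, with $\mu$-integrable variance. Consistent estimation is possible if and only if each set of positive $\mu$-measure is almost surely visited infinitely often. No continuity, stationarity, mixing or law of large numbers is required. The estimator is a local average with explicit recursive weights.

When the condition fails, we find the largest random set on which recovery is possible and, for nonatomic $\mu$ and functions bounded by one, the exact asymptotic risk. A conditional version of the condition allows an i.i.d. sample to be extracted from the design by stopping times.

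Knowledge of the design distribution cannot be dropped. Even without noise, no estimator is consistent for all indicator functions under all stationary ergodic designs whose marginal density is bounded away from zero and infinity.

**Keywords:** nonparametric regression; universal consistency; dependent design; filling scheme; ergodic design.

**2020 Mathematics subject classification:** 62G08, 62G20, 60G40.

## 1. Introduction

Suppose that the pairs $(X_1,z_1),\ldots,(X_n,z_n)$ are observed, where

$$X_i=f(z_i)+\varepsilon_i,\qquad i\ge1. \tag{1}$$

The design points $z_i$ are random elements of a space $\mathcal T$, and $f$ is an unknown measurable function. Accuracy is measured in $L^2(\mu)$ for a prescribed probability measure $\mu$, for instance Lebesgue measure on $[0,1]$.

If the $z_i$ are independent with distribution $\mu$ on $\mathbb R^d$, then every $f\in L^2(\mu)$ can be estimated consistently. This is Stone's theorem [14]; see also [5]. Its extensions to dependent designs fall into two groups.

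Papers of the first group keep $f$ measurable and restrict the long-run frequencies of the design. They assume ergodicity [11], a law of large numbers [13], or continuity of the upper frequencies as a set function [3, 6].

Papers of the second group allow much more general designs and restrict $f$; see, for example, [7]. In particular, Linke, Borisov, Ruzankin, Kutsenko, Yarovaya and Shalnova [8] recover a *continuous* function on $[0,1]$ under the sole design condition that the maximal spacing tends to zero. For a sequence, this means that every interval is visited infinitely often. Frequencies do not matter, because each response is weighted by the adjacent spacing.

The aim of this paper is to dispense with both kinds of restriction. For a design sequence of known distribution, the exact condition is obtained from that of [8] by replacing intervals with sets of positive measure. Spacings are no longer suitable weights, since a design can be very dense while lying mostly in a small set on which $f$ is atypical. We construct other weights by the filling scheme of Chacon and Ornstein [4] and Rost [12]. These weights use the distribution of the design, and we prove that no estimator can do entirely without such information.

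Section 2 contains the estimator and the main results. Section 3 concerns independent subsamples and almost sure convergence. Section 4 treats unknown design distributions. Earlier work is discussed in Section 5, and Section 6 sums up. The theorems are proved in Section 7.

## 2. Main results

Let $\mathcal T$ be a standard Borel space with a probability measure $\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Fix successively refined finite partitions $\mathcal A_1,\mathcal A_2,\ldots$ that generate the Borel $\sigma$-field. All sets and functions below are measurable. An estimator is a measurable function of the observations and of $t\in\mathcal T$.

We make two assumptions.

**(D)** *The function $f$ is nonrandom. The sequence $Z=(z_1,z_2,\ldots)$ has an arbitrary distribution $P$, which is known and does not depend on $f$.*

**(E)** *For all $i\ne j$, with probability one,*
$$\mathbb E(\varepsilon_i\mid Z)=0,\qquad \mathbb E(\varepsilon_i\varepsilon_j\mid Z)=0,\qquad \mathbb E(\varepsilon_i^2\mid Z)\le v(z_i),$$
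*where $v:\mathcal T\to[0,\infty)$ may be unknown and $\sigma^2:=\int v\,d\mu<\infty$.*

For $n\le\infty$, let $N_n(A)$ be the number of indices $i\le n$ with $z_i\in A$.

**The weights.** Fix a set $I$ with $\mu(I)>0$, an integer $m\ge1$ and a number $c\ge1$. Put $\mu_I=\mu(\cdot\cap I)/\mu(I)$. Each realization of the design has one unit of weight to spend. A design point receives up to $1/m$ of it, as long as the *expected* weight placed at that location stays below $c\mu_I$.

Formally, start from $S_0=0$ and $r_0=c\mathbf 1_I$. At step $i$ put $b_i=\min\{1/m,\,1-S_{i-1}\}$. Write the measure $B\mapsto\mathbb E\,b_i\mathbf 1_B(z_i)$ as $q_i\,d\mu_I$, with $q_i$ finite, plus a measure carried by a $\mu_I$-null set $H_i$. Let

$$\theta_i(t)=\min\{1,\,r_{i-1}(t)/q_i(t)\}\ \text{ on } I\setminus H_i,\qquad \theta_i(t)=0\ \text{ elsewhere},$$

where the minimum is taken to be $1$ if $q_i(t)=0$. Then set

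$$W_i=b_i\theta_i(z_i),\qquad S_i=S_{i-1}+W_i,\qquad r_i=r_{i-1}-\theta_iq_i. \tag{2}$$

The functions $\theta_i$ and $r_i$ are nonrandom, and $W_i$ is a function of $z_1,\ldots,z_i$. We write $W_i^I$ and $S_i^I$ when the set $I$ has to be shown.

**The estimator.** Given a finite partition $\mathcal A$, apply (2) with $c=2$ to each cell and put

$$\widehat f_{n,\mathcal A,m}(t)=\sum_{i=1}^nW_i^IX_i,\qquad t\in I\in\mathcal A. \tag{3}$$

Cells of measure zero receive zero weights and are ignored below. The numbers $\mu(I)W_i^I$ take the place of the spacings used in [8]. Let $f_{\mathcal A}$ be the function equal on each cell to the $\mu$-average of $f$ over that cell.

**Theorem 1.** *Assume (D) and (E). There are sets $A_I\subset I$, $I\in\mathcal A$, with $\mu(A_I)\ge\mu(I)/2$, depending only on $P,\mu,I,m$, such that for all $n$ and all $f\in L^2(\mu)$*

$$\big(\mathbb E\|\widehat f_{n,\mathcal A,m}-f\|^2\big)^{1/2}\le(1+\sqrt2)\|f-f_{\mathcal A}\|+\sigma\sqrt{2/m}+\|f\|\sqrt{p_n}, \tag{4}$$

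*where $p_n=\max_{I\in\mathcal A}\mathbb P(N_n(A_I)<m)$.*

*Remark 1.* The bound has the usual order for regular designs. Let $\mu$ be Lebesgue measure on $[0,1]$, and let the $z_i$ be pairwise independent and uniform. Take cells of length $h\ge4/n$ and $m=\lfloor nh/4\rfloor$. Chebyshev's inequality gives $p_n\le8/(nh)$. Hence the last two terms of (4) add up to at most $(4\sigma+3\|f\|)/\sqrt{nh}$.

We now choose the parameters. For $\mathcal A=\mathcal A_k$ and $m=k$, put $S_{n,k}(t)=S_n^I$ for $t\in I$. As $n\to\infty$, this increases to a limit $S_{\infty,k}(t)\le1$. Let $k_n$ be the largest $k\le n$ such that

$$\mathbb E\int(S_{\infty,k}-S_{n,k})\,d\mu\le1/k. \tag{5}$$

The value $k=1$ always qualifies, and every fixed $k$ qualifies for large $n$. Thus $k_n\to\infty$. Define

$$\widehat f_n=\widehat f_{n,\mathcal A_{k_n},k_n}.$$

The central condition of the paper is the following.

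**(D₁)** *If $\mu(A)>0$, then $N_\infty(A)=\infty$ with probability one.*

**Theorem 2.** *Under (D), the following statements are equivalent.*

*(a) Condition (D₁) holds.*

*(b) $\mathbb E\|\widehat f_n-f\|^2\to0$ for every $f\in L^2(\mu)$ and all errors satisfying (E).*

*(c) When the errors are i.i.d. standard normal and independent of $Z$, some sequence of estimators satisfies $\|\widetilde f_n-f\|\to0$ in probability for every indicator function $f$.*

**Example 1.** Let $\mu$ be Lebesgue measure on the circle $[0,1)$. Let $(d_i)$ be any fixed or random sequence that is almost surely dense. Put $z_i=U+d_i \pmod 1$, where $U$ has a density and is independent of $(d_i)$. Then (D₁) holds.

To see this, condition on $(d_i)$. Let $\mu(A)>0$, and let $G=\{u:u+d_i\notin A\text{ for all }i\ge j\}$. The continuous function $t\mapsto\mu(A\cap(G+t))$ vanishes on a dense set. Its integral $\mu(A)\mu(G)$ is therefore zero, so $\mu(G)=0$ for every $j$.

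Thus a single random shift, however small, turns a dense sequence into a design from which every $f\in L^2(\mu)$ can be recovered.

**Example 2.** Let $T$ be a conservative ergodic nonsingular transformation of $(\mathcal T,\mu)$, and let $z_i=T^iz_0$, where $z_0$ has a density. Then (D₁) is the standard recurrence property of such maps [1, Chapter 1]. The map need not preserve any finite or $\sigma$-finite measure equivalent to $\mu$.

We next remove (D₁) as well. Let $\Pi=\mu\otimes P$ on $\mathcal T\times\mathcal T^\infty$, and put

$$M_A=A\times\{N_\infty(A)<\infty\}.$$

Among countable unions of such sets, choose one, $M$, of maximal $\Pi$-measure. Then $\Pi(M_A\setminus M)=0$ for every $A$, and $M$ is unique up to a null set. Let $R$ be the complement of $M$, with sections $R(Z)\subset\mathcal T$. Condition (D₁) says precisely that $\Pi(R)=1$.

**Theorem 3.** *Assume (D).*

*(i) For every $f\in L^2(\mu)$ and all errors satisfying (E),*
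$$\mathbb E\int_{R(Z)}(\widehat f_n-f)^2\,d\mu\to0.$$

*(ii) Let the errors be as in Theorem 2(c), and let $R'\subset\mathcal T\times\mathcal T^\infty$. Suppose that some estimators satisfy $\int_{R'(Z)}(\widetilde f_n-f)^2d\mu\to0$ in probability for every indicator $f$. Then $\Pi(R'\setminus R)=0$.*

*(iii) Let $\mu$ be nonatomic. Fix any joint law of the design and the errors that satisfies (E); zero errors are allowed. Then*
$$\inf_{(\widetilde f_n)}\ \sup_{|f|\le1}\ \limsup_{n\to\infty}\ \mathbb E\|\widetilde f_n-f\|^2=1-\mathbb E\,\mu(R(Z)), \tag{6}$$
*and the sequence $\widehat f_n$ attains the infimum.*

**Example 3.** Let $O\subset[0,1)$ be a dense open set of Lebesgue measure $1/2$, and let the $z_i$ be independent and uniform on $O$. The maximal spacing tends to zero, but $R(Z)=O$ and the risk (6) equals $1/2$. Now shift the whole design by one uniform random variable. It is still confined to a set of measure $1/2$, yet by Example 1 the risk (6) is zero.

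*Remark 2.* Since $W_i$ depends only on $z_1,\ldots,z_i$, the design may also react to past errors, provided (D) holds. The upper bounds keep their proofs if (E) is replaced by the following assumption: given $z_1,\ldots,z_i,\varepsilon_1,\ldots,\varepsilon_{i-1}$, the error $\varepsilon_i$ has mean zero and variance at most $v(z_i)$.

## 3. Extracting an independent sample from the design

Theorem 2 concerns convergence in mean square. Almost sure results follow from a conditional form of (D₁).

**(D₂)** *For every $k\ge0$ and every $A\subset\mathcal T^k\times\mathcal T$, with probability one, the section $\{t:(z_1,\ldots,z_k,t)\in A\}$ either is $\mu$-null or is visited infinitely often.*

By the Borel–Cantelli lemma, (D₂) holds for independent $z_i$ such that $\sum_i\mathbb P(z_i\in A)=\infty$ whenever $\mu(A)>0$. Conditioning on the switches, we see that it holds for the designs of [8, Example 1], including those that violate the law of large numbers. By the Markov property, it also holds for every Harris recurrent chain, positive or null, that has $\mu$ as an irreducibility measure.

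Let $\xi_1,\xi_2,\ldots$ be uniform on $[0,1]$, independent of each other and of the data. Put $\mathcal F_i=\sigma(z_1,\xi_1,\ldots,z_i,\xi_i)$.

**Theorem 4.** *Condition (D₂) holds if and only if there are almost surely finite $(\mathcal F_i)$-stopping times $0=\tau_0<\tau_1<\cdots$ such that each $z_{\tau_j}$, $j\ge1$, has distribution $\mu$ and is independent of $\mathcal F_{\tau_{j-1}}$. The stopping rules depend only on $P$ and $\mu$.*

Suppose in addition that, given $Z$, the responses are independent and $X_i$ has distribution $Q(z_i,\cdot)$ for some unknown kernel $Q$. Then the pairs $(z_{\tau_j},X_{\tau_j})$ are i.i.d., and the number of them available at time $n$ tends to infinity. Hence every almost sure consistency theorem for i.i.d. data, such as those in [5], applies to this subsample.

## 4. Designs of unknown distribution

The distribution $P$ need not be known exactly. The proofs bound $\mathbb E(\|\widehat f_n-f\|^2\mid Z)$ by a function of $Z$ that tends to zero in $L^1(P)$ under (D₁). So $\widehat f_n$ remains consistent in probability under every design distribution $P'\ll P$. Taking a mixture for $P$, one estimator serves any countable family of designs satisfying (D₁).

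It is impossible, however, to serve all of them. Let $\mathcal T=[0,1)$, let $\mu$ be Lebesgue measure, and let $\|\cdot\|_1$ be the norm of $L^1(\mu)$. Denote by $\mathcal S$ the class of stationary ergodic designs whose marginal density is bounded away from zero and infinity; the bounds may depend on the design. By the ergodic theorem, each of these designs satisfies (D₁).

**Theorem 5.** *Let the error sequence have any fixed distribution and be independent of the design; zero errors are allowed. Suppose that $\|\widetilde f_n-f\|_1\to0$ in probability for every design in $\mathcal S$ whenever $f$ is the indicator of a finite union of intervals.*

*Then there exist a design in $\mathcal S$ with uniform marginal and an indicator $f$ of a countable union of intervals such that*
$$\limsup_{n\to\infty}\mathbb P\big(\|\widetilde f_n-f\|_1>1/4\big)=1.$$

*In particular, no estimator is consistent for all indicators under all designs in $\mathcal S$.*

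For designs in $\mathcal S$, consistency in $L^1(\mu)$ is the same as consistency with respect to the design's own marginal. So even noiseless classification admits no rule whose error probability at an independent test point tends to zero for all stationary ergodic inputs and all measurable labelings.

## 5. Comparison with earlier results

*Spacing weights.* The estimators of [8] converge uniformly and need no knowledge of $P$. They also allow triangular arrays and a design-dependent $f$, but they require continuity. Theorem 5 shows that neither they nor any other estimator that ignores $P$ can be consistent for all measurable functions under all dense designs. A measurable $f$ also cannot be allowed to depend freely on the design, since it could then be altered at the design points alone.

*Conditions on frequencies.* Nobel and Adams [11] recover a measurable function from an ergodic design whose marginal is comparable with a known reference measure. Morvai, Kulkarni and Nobel [9] treat individual sequences with limiting frequencies, under a known bound on the variation of $f$. Hanneke [6] characterizes the processes that admit a consistent, process-dependent learning rule when the loss is averaged over future design points; noisy responses are treated in [3].

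Theorem 2 answers the corresponding question for a prescribed measure $\mu$, and the answer involves no frequencies. Condition (D₁) survives the insertion of arbitrarily long blocks of arbitrary points between the terms of the design.

*Impossibility results.* Nobel [10] excluded universal consistency for jointly stationary ergodic pairs $(z_i,X_i)$, a class in which the errors may be strongly dependent. Hanneke [6] excluded a single inductive rule for all learnable processes, a class that contains nonstationary ones. Theorem 5 needs neither errors nor nonstationarity. It also shows that comparability with a reference measure is not enough when the constants are unknown. The diagonal form of its proof follows [2, 10].

*Tools.* Rost [12] used the filling scheme to embed distributions in Markov processes. Tsirelson [15] obtained uniformly distributed selectors of random countable sets from a hitting condition and used them to characterize unordered i.i.d. samples. That work is the closest antecedent of (D₁) and of Theorem 4. The use of an inequality such as (7) below to pass from step functions to measurable ones is due to Stone [14].

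## 6. Conclusion

For a design sequence of known distribution and errors satisfying (E), all square-integrable regression functions can be recovered exactly when every set of positive measure is visited infinitely often. Without this condition, the same estimator recovers them on the largest possible random set.

Passing from continuous to measurable functions thus has two costs. Intervals must be replaced by sets of positive measure, and some information about the design distribution becomes indispensable.

The criterion is proved for sequences and for convergence in mean square. We make no claim for triangular arrays, or for almost sure convergence under (D₁) alone.

## 7. Proofs

In the recursion (2), the functions $r_i$ are nonnegative and decrease to a limit $r_\infty$. Put

$$A_I=\{t\in I:r_\infty(t)>0\}\setminus\bigcup_iH_i.$$

**Lemma 1.** *We have $0\le W_i\le1/m$ and $S_n\le1$. For every $g\ge0$ and $n\le\infty$,*

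$$\mathbb E\sum_{i\le n}W_ig(z_i)=\int(c-r_n)g\,d\mu_I\le c\int g\,d\mu_I, \tag{7}$$

$$S_n\ge\min\{1,\,N_n(A_I)/m\}. \tag{8}$$

*If $c=2$, then $\mu_I(A_I)\ge1/2$.*

*Proof.* The first two inequalities follow from $0\le\theta_i\le1$ and the definition of $b_i$. Since $\theta_i$ vanishes on $H_i$,

$$\mathbb E\,W_ig(z_i)=\int\theta_iq_ig\,d\mu_I=\int(r_{i-1}-r_i)g\,d\mu_I.$$

Summing over $i$ gives (7).

If $t\in I\setminus H_i$ and $\theta_i(t)<1$, then $r_i(t)=0$. Hence $\theta_i=1$ on $A_I$ for all $i$. Therefore $S_i=\min\{1,S_{i-1}+1/m\}$ whenever $z_i\in A_I$. At the other steps $S_i\ge S_{i-1}$. This proves (8).

For $c=2$, relation (7) with $g=1$ gives $\int r_\infty\,d\mu_I=2-\mathbb ES_\infty\ge1$. Since $r_\infty\le2$, we obtain $\mu_I(A_I)\ge1/2$. ∎

*Proof of Theorem 1.* Let $f_I$ be the value of $f_{\mathcal A}$ on $I$, and put $S(t)=S_n^I$ for $t\in I$. On $I$,

$$\widehat f_{n,\mathcal A,m}-Sf=\sum_{i\le n}W_i^I\big(f(z_i)-f_I\big)+S\,(f_I-f)+\sum_{i\le n}W_i^I\varepsilon_i.$$

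The weights sum to at most one, so the Cauchy–Schwarz inequality and (7) give

$$\mathbb E\Big(\sum_{i\le n}W_i^I(f(z_i)-f_I)\Big)^2\le\mathbb E\sum_{i\le n}W_i^I(f(z_i)-f_I)^2\le2\int(f-f_I)^2d\mu_I.$$

By (E) and (7),

$$\mathbb E\Big(\sum_{i\le n}W_i^I\varepsilon_i\Big)^2\le\frac1m\,\mathbb E\sum_{i\le n}W_i^Iv(z_i)\le\frac2m\int v\,d\mu_I.$$

Multiply these bounds by $\mu(I)$, sum over the cells, and apply Minkowski's inequality. This yields

$$\big(\mathbb E\|\widehat f_{n,\mathcal A,m}-Sf\|^2\big)^{1/2}\le(1+\sqrt2)\|f-f_{\mathcal A}\|+\sigma\sqrt{2/m}. \tag{9}$$

By (8), $\mathbb E(1-S(t))^2\le p_n$ for $\mu$-almost every $t$. Hence $\mathbb E\|(1-S)f\|^2\le p_n\|f\|^2$, and (4) follows. ∎

**Lemma 2.** $\int_R(1-S_{n,k_n})\,d\Pi\to0$.

*Proof.* Consider the countably many sets $A_I$ constructed for $I\in\mathcal A_k$ and $m=k$, $k\ge1$. Each satisfies $\Pi(R\cap M_{A_I})=0$. So for almost every $Z$, simultaneously for all these sets,

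$$N_\infty(A_I)<\infty\quad\Longrightarrow\quad\mu(R(Z)\cap A_I)=0.$$

Fix such a $Z$. If $S_{\infty,k}<1$ on a cell $I\in\mathcal A_k$, then $N_\infty(A_I)<\infty$ by (8). Since $\mu_I(A_I)\ge1/2$, it follows that $\mu_I(R(Z))\le1/2$.

Let $I_k(t)$ be the cell of $\mathcal A_k$ containing $t$. By the martingale convergence theorem, $\mu_{I_k(t)}(R(Z))\to1$ for $\mu$-almost every $t\in R(Z)$. For such $t$ we therefore have $S_{\infty,k}(t)=1$ for all large $k$. Dominated convergence gives $\int_R(1-S_{\infty,k})\,d\Pi\to0$ as $k\to\infty$. It remains to use (5) and $k_n\to\infty$. ∎

*Proof of Theorem 3.* (i) By martingale convergence, $\|f-f_{\mathcal A_k}\|\to0$. So (9) gives

$$\mathbb E\|\widehat f_n-S_{n,k_n}f\|^2\to0. \tag{10}$$

By Lemma 2 and dominated convergence, $\int_R(1-S_{n,k_n})^2f^2\,d\Pi\to0$. These two relations prove (i).

(ii) Suppose that $\Pi(R'\setminus R)>0$. Then for some $A$ the set $G=R'\cap M_A$ has positive $\Pi$-measure. Draw $t$ from $\mu$ independently of everything else. Let $Q_0$ and $Q_1$ be the laws of $(t,Z,X_1,X_2,\ldots)$ for $f=0$ and $f=\mathbf 1_A$, both restricted to the event $\{(t,Z)\in G\}$. Each has total mass $\Pi(G)$.

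On this event $N_\infty(A)<\infty$. Given $(t,Z)$, the two response sequences are then Gaussian, and their means differ in finitely many coordinates. Hence $Q_1\ll Q_0$.

Consistency for $f=0$ gives $\widetilde f_n(t)\to0$ in $Q_0$-measure, and therefore in $Q_1$-measure. But $t\in A$ on $G$, so consistency for $f=\mathbf 1_A$ gives $\widetilde f_n(t)\to1$ in $Q_1$-measure. This is a contradiction.

(iii) If $|f|\le1$, then (10) and Lemma 2 give $\limsup_n\mathbb E\|\widehat f_n-f\|^2\le\Pi(M)$. This is the right-hand side of (6).

For the lower bound, fix $\eta>0$ and choose $A_1,\ldots,A_J$ with $\Pi(\bigcup_jM_{A_j})>\Pi(M)-\eta$. Let $C_k(t)$ be the cell containing $t$ in the partition generated by $\mathcal A_k$ and these sets.

If $(t,Z)\in M_{A_j}$, then $C_k(t)\subset A_j$ contains only finitely many design points. As $k$ grows, $C_k(t)$ decreases to $\{t\}$. Since $\mu$ is nonatomic, $t$ is $\Pi$-almost surely not a design point. Hence for some $k$

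$$\Pi\big\{(t,Z):N_\infty(C_k(t))=0\big\}>\Pi(M)-2\eta. \tag{11}$$

Average the risk of an arbitrary estimator over the finitely many functions that equal $+1$ or $-1$ on each cell of this partition. On the set in (11), the observations do not depend on the sign attached to $C_k(t)$. Also, $\frac12(a-1)^2+\frac12(a+1)^2\ge1$ for all $a$. So the average risk exceeds $\Pi(M)-2\eta$ for every $n$. One of these functions therefore has risk above $\Pi(M)-2\eta$ for infinitely many $n$. Letting $\eta\to0$ proves (6). ∎

*Proof of Theorem 2.* Since $\Pi(M_A)=\mu(A)\,\mathbb P(N_\infty(A)<\infty)$, statement (a) is equivalent to $\Pi(R)=1$. Thus (a) implies (b) by Theorem 3(i). Clearly (b) implies (c). Finally, (c) implies (a) by Theorem 3(ii) with $R'=\mathcal T\times\mathcal T^\infty$. ∎

*Proof of Theorem 4.* Suppose that the stopping times exist. Since $\tau_k\ge k$, the points $z_{\tau_j}$, $j>k$, form an i.i.d. sequence with law $\mu$ that is independent of $(z_1,\ldots,z_k)$. This gives (D₂).

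Conversely, assume (D₂) and fix $k\ge0$. Let $V=(z_1,\ldots,z_k)$ have law $P_k$. Apply the recursion (2) with $c=m=1$ to the sequence $y_i=(V,z_{k+i})$, the measure $P_k\otimes\mu$ and the set $I=\mathcal T^{k+1}$. Put

$$\tau(k)=k+\inf\{i\ge1:\xi_{k+i}<\theta_i(y_i)\}.$$

Here $1-S_i=(1-S_{i-1})(1-\theta_i(y_i))$, so $\mathbb P(\tau(k)=k+i\mid Z)=W_i$. By (7), the law of $(V,z_{\tau(k)})$ on the event $\{\tau(k)<\infty\}$ has density $1-r_\infty$ with respect to $P_k\otimes\mu$.

Let $G=\{u:\int r_\infty(u,t)\,\mu(dt)>0\}$. For $P_k$-almost every $u\in G$, the section of $A_I$ at $u$ has positive $\mu$-measure. By (D₂) and (8), $\tau(k)<\infty$ almost surely on $\{V\in G\}$. Therefore

$$P_k(G)=\int_{G\times\mathcal T}(1-r_\infty)\,d(P_k\otimes\mu),$$

which forces $P_k(G)=0$. Thus $r_\infty=0$ almost everywhere, $\tau(k)$ is almost surely finite, and $(V,z_{\tau(k)})$ has law $P_k\otimes\mu$. The variables $\xi_1,\ldots,\xi_k$ were not used, so $z_{\tau(k)}$ is independent of $\mathcal F_k$.

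Now set $\tau_j=\tau(\tau_{j-1})$. Decomposing according to the value of $\tau_{j-1}$ shows that these are stopping times with the required properties. ∎

*Proof of Theorem 5.* Write $t^{(a)}$ for the $a$th binary digit of $t$, and $\oplus$ for addition modulo 2.

*Step 1: the designs.* Level $j\ge1$ of the construction has positive integer parameters $\ell_j$ and $a_j<d_j$, with $a_{j+1}>d_j+\ell_j$, and a number $\gamma_j\in(0,1/2)$. Put

$$B_j=\{t:t^{(d_j+1)}=\cdots=t^{(d_j+\ell_j)}=0\},\qquad\eta_j=\mu(B_j)=2^{-\ell_j}.$$

Let $f_j$ be the indicator of $B_1\cup\cdots\cup B_j$, and let $f$ be the indicator of $\bigcup_jB_j$.

Take i.i.d. uniform variables $u_i$. For each $j$, take a stationary Markov chain $(s_{j,i})_{i\ge1}$ on $\{0,1\}$ that changes state with probability $\gamma_j$. All these sequences are independent of one another.

Obtain $z_i^{[j]}$ from $u_i$ by replacing, for each $l\le j$, the digit at position $a_l$ with $s_{l,i}\oplus\mathbf 1_{B_l}(u_i)$. In particular, $z_i^{[0]}=u_i$. Obtain $z_i$ by making the replacement for all $l$. Then $z_i^{[j]}\to z_i$ as $j\to\infty$. The digits that define the sets $B_l$ are never changed.

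Each of these designs has uniform marginal, because at a fixed time the $s_{l,i}$ are independent fair bits. Each is stationary and ergodic, being a coordinatewise function of a product of independent mixing sequences.

For $s\in\{0,1\}$ we also need a comparison design $y^{[j,s]}$. It is obtained from $z^{[j-1]}$ by replacing the digit at position $a_j$ with $s\oplus\beta_i$, where the $\beta_i$ are new independent Bernoulli($\eta_j$) variables. Its marginal density takes the values $2\eta_j$ and $2(1-\eta_j)$, so it belongs to $\mathcal S$.

Let $g_{j,s}$ be the indicator of

$$B_1\cup\cdots\cup B_{j-1}\cup\{t:t^{(a_j)}\ne s\}.$$

This set is a finite union of intervals of total length at least $1/2$. Neither $y^{[j,s]}$ nor $g_{j,s}$ depends on $d_j$ or $\gamma_j$.

*Step 2: two approximations.* Fix $n$ and the parameters of the levels below $j$. Let $\pi$ be the joint density of the first $n$ points of $z^{[j-1]}$. It depends only on the digits before position $a_j$. Given $s_{j,1},\ldots,s_{j,n}$, the first $n$ points of $z^{[j]}$ have density $\pi h$, where

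$$h(t_1,\ldots,t_n)=\prod_{i\le n}2\cdot\mathbf 1\{t_i^{(a_j)}\oplus\mathbf 1_{B_j}(t_i)=s_{j,i}\}\le2^n.$$

Let $E_D$ denote conditional expectation under Lebesgue measure, given the first $D$ digits of every coordinate. For any fixed bounded $\psi$, martingale convergence gives

$$\Big|\int\psi\pi\,(h-E_Dh)\Big|\le2^n\int|\psi\pi-E_D(\psi\pi)|\to0\qquad(D\to\infty). \tag{12}$$

We have $E_{a_j-1}h=1$. If $s_{j,1}=\cdots=s_{j,n}=s$, then $\pi E_{d_j}h$ is the density of the first $n$ points of $y^{[j,s]}$. With $\psi$ evaluated at the first $n$ points of a design, (12) gives two statements.

- **(A)** As $a_j\to\infty$, $\mathbb E\psi(z^{[j]})\to\mathbb E\psi(z^{[j-1]})$, uniformly in the other parameters of level $j$.
- **(B)** For fixed $a_j$ and $\ell_j$, as $d_j\to\infty$,
$$\mathbb E\big(\psi(z^{[j]})\mid s_{j,1}=\cdots=s_{j,n}=s\big)\to\mathbb E\psi(y^{[j,s]}).$$

*Step 3: choice of the parameters.* For a function $g$, let $\varphi_{n,g}(t_1,\ldots,t_n)$ be the probability, over the errors, that the estimator computed from $(g(t_i)+\varepsilon_i,t_i)_{i\le n}$ has $L^1$ norm greater than $3/8$.

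We construct by induction integers $1=n_0<n_1<\cdots$ and upper semicontinuous functions $0\le\psi_l\le\varphi_{n_l,f_l}$ such that

$$\mathbb E\psi_l(z^{[j]})>1-2^{-l}\qquad\text{for all }1\le l\le j. \tag{13}$$

At level $j$, make the following choices in order.

1. Choose $\ell_j$ so that $\eta_j\le2^{-j-3}/n_{j-1}$.

2. By (A), choose $a_j$ so large that (13) holds for all $l<j$, whatever $d_j$ and $\gamma_j$ may be.

3. The estimator is consistent for $g_{j,s}$ under $y^{[j,s]}$, and $\|g_{j,s}\|_1\ge1/2$. So we can choose $n_j>n_{j-1}$ with $\mathbb E\varphi_{n_j,g_{j,s}}(y^{[j,s]})>1-2^{-j}$ for $s=0,1$.

4. Let $\Omega_s=\{s_{j,1}=\cdots=s_{j,n_j}=s\}$. By (B), choose $d_j$ so that $\mathbb E(\varphi_{n_j,g_{j,s}}(z^{[j]})\mid\Omega_s)>1-2^{-j}$ for $s=0,1$. These conditional expectations do not depend on $\gamma_j$.

5. On $\Omega_s$, a point $z_i^{[j]}$ with $i\le n_j$ lies in $B_j$ exactly when its digit at position $a_j$ differs from $s$. Hence $g_{j,s}$ and $f_j$ agree at all these points. Since $\mathbb P(\Omega_0\cup\Omega_1)=(1-\gamma_j)^{n_j-1}$, a small enough $\gamma_j$ gives $\mathbb E\varphi_{n_j,f_j}(z^{[j]})>1-2^{-j}$.

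6. By Lusin's theorem, choose a compact set $K$ such that the restriction of $\varphi_{n_j,f_j}$ to $K$ is continuous and $\psi_j=\varphi_{n_j,f_j}\mathbf 1_K$ still satisfies the last inequality. This function is upper semicontinuous, and (13) holds for $l=j$.

*Step 4: passage to the limit.* Upper semicontinuity, Fatou's lemma and (13) give

$$\mathbb E\varphi_{n_l,f_l}(Z)\ge\mathbb E\psi_l(Z)\ge\limsup_{j\to\infty}\mathbb E\psi_l(z^{[j]})\ge1-2^{-l}.$$

Each $z_i$ is uniform. So the probability that $f$ and $f_l$ differ at one of $z_1,\ldots,z_{n_l}$ is at most $n_l\sum_{j>l}\eta_j\le2^{-l}$. Moreover, $\|f\|_1\le\sum_j\eta_j\le1/8$. Consequently, when the regression function is $f$ and the design is $Z$,

$$\mathbb P\big(\|\widetilde f_{n_l}-f\|_1>1/4\big)\ge\mathbb P\big(\|\widetilde f_{n_l}\|_1>3/8\big)\ge1-2^{1-l}.$$

The right-hand side tends to one as $l\to\infty$. ∎
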